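\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{The Optimal Universal Lower Bound for\\ Causal Structure Learning with Interventions}
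\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determine a causal directed acyclic graph (DAG) only up to its Markov equivalence class (MEC), and interventions are needed to orient the remaining edges. A universal lower bound is a number of interventions that is necessary whichever DAG in the MEC is the true one. The best efficiently computable bound known so far, due to Porwal, Srivastava and Sinha, is optimal only up to a factor of two. We remove this factor. Our first result is an exact recursive formula for the largest valid universal lower bound for single-node interventions. For an MEC on $n$ nodes it can be evaluated with $O(n^3)$ arithmetic operations, and there are arbitrarily large MECs on which it is exactly twice the earlier bound. The same recursion gives the optimal universal upper bound and counts the DAGs that need any given number of interventions. We then show that the optimal universal lower bound is also computable exactly in polynomial time when nodes have arbitrary non-negative costs, although the corresponding upper bound becomes NP-hard. Finally, we compute the optimal bound in polynomial time for interventions on at most $k$ nodes, with $k$ part of the input. In that setting the known polynomial-time algorithm had an additive error even for a single given DAG.
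\end{abstract}

\tableofcontents

\section{Introduction}

In a causal Bayesian network, the direct causal relationships among a set of random variables are the edges of a directed acyclic graph (DAG) \citep{Pearl}. Different DAGs can impose the same conditional independences, so observational data identify only a \emph{Markov equivalence class} (MEC). The class is represented by a partially directed graph, its \emph{essential graph}, whose undirected edges are those on which its members disagree \citep{AMP}.

These edges can be oriented by \emph{interventions}, which are experiments that randomize a chosen set of variables. An intervention on one variable is called \emph{atomic}. Experiments are costly, and one would like to know in advance how many cannot be avoided. At that stage the true DAG is unknown, so the answer has to be read off the essential graph.

\paragraph{Universal Lower Bounds}
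\citet{Squires} call a number a \emph{universal lower bound} for an MEC if at least that many interventions are needed to orient the MEC, whichever of its members is the ground truth. Such a bound applies to every method of choosing interventions, including adaptive and randomized ones. For atomic interventions they proved that a chain component with clique number $\omega$ requires $\floor{\omega/2}$ interventions. \citet{PSS} strengthened this to
\begin{equation}\label{eq:pss}
  \sum_{B}\ceil{\frac{|B|-r(B)}{2}}\;\ge\;\ceil{\frac{n-r}{2}},
\end{equation}
where $B$ ranges over the chain components, $r(B)$ is the number of maximal cliques of $B$, $r=\sum_B r(B)$, and $n$ is the number of nodes. They also showed that for each DAG some $n-r$ atomic interventions suffice, so \eqref{eq:pss} loses at most a factor of two.

Write $\nu_k(D)$ for the least number of interventions, each on at most $k$ nodes, that orient the MEC when the ground truth is $D$. The best possible universal lower bound is
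\[
  L_k=\min\{\nu_k(D): D \text{ in the MEC}\}.
\]
\citet{CSB} singled out this quantity and gave an example in which $L_1$ exceeds \eqref{eq:pss}. They also showed how to compute $\nu_1(D)$ for a \emph{given} $D$. An MEC can have $n!$ members, however, so this does not yield $L_1$ efficiently. To our knowledge, no polynomial-time computable universal lower bound was known to be within a factor smaller than two of $L_1$. In this paper we determine $L_k$ exactly for every MEC and every $k$.

\subsection{Our Contributions and Organization of the Paper}

Our main result (Theorem~\ref{thm:main}) is an exact formula for $L_1$. It is a recurrence with at most $2r-1$ integer unknowns, and it can be solved with $O(n^3)$ arithmetic operations. The bound is attained on every MEC, so it cannot be improved on any input. Replacing a minimum by a maximum in the recurrence gives $\max_D\nu_1(D)$, the optimal version of the upper bound $n-r$. A version with generating functions gives the entire distribution of $\nu_1$ on the MEC (Section~\ref{sec:tight}). Section~\ref{sec:compare} exhibits MECs on which the gain over \eqref{eq:pss} is the full factor of two.

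Section~\ref{sec:costs} allows each node its own intervention cost. We compute the optimal universal lower bound on the total cost in polynomial time, for costs written in binary (Theorem~\ref{thm:costs}). The main step is to optimize over the orderings of a set that avoid a list of forbidden prefixes, which we do by comparing an ordering with its reversal. In contrast, the largest cost over the MEC is NP-hard to compute (Proposition~\ref{prop:hard}).

Section~\ref{sec:multi} treats multi-node interventions. We compute $L_k$ in time polynomial in $n$, uniformly in $k$, and show that $L_k=\ceil{L_1/k}$ whenever $L_1>2k$ and $k$ does not divide $L_1$ (Theorem~\ref{thm:multi}). The argument also computes $\nu_k(D)$ exactly for a given $D$. Proofs of auxiliary statements are in the appendix.

\subsection{Related Work}

The effect of interventions on an MEC was characterized by \citet{HB}. \citet{CSB} proved that a set of interventions orients the MEC into $D$ exactly when it separates the covered edges of $D$, a notion due to \citet{Chickering}. They observed that these edges form a forest, and deduced polynomial-time algorithms for $\nu_1(D)$, for its version with costs, and for $\nu_k(D)$ up to an additive error of one. Their characterization is our starting point. \citet{CGB} showed that $\nu_1$ varies by a factor of at most two within an MEC and that this factor occurs. Examining one arbitrary member of the MEC therefore also determines $L_1$ only up to a factor of two. \citet{CS} proposed the largest cost over the MEC as a benchmark for adaptive algorithms and proved lower bounds on it.

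Our second source is the work of \citet{WBL} on counting the DAGs in an MEC. They classify DAGs by an initial minimal separator or maximal clique, count permutations with forbidden prefixes, and show that only linearly many subproblems arise. The bijection in Theorem~\ref{thm:structure}(1), the identity \eqref{eq:kappa} and the count in Lemma~\ref{lem:count} are versions of their ideas, which we prove in the form we need. What we add to this decomposition is a description of how it acts on covered edges, and the optimization that the description makes possible.

\citet{CLRV} gave a polynomial-time algorithm for finding a monotone path in a hypercube that avoids a given list of vertices. Lemma~\ref{lem:path} solves an optimization version of that problem with costs. Section~\ref{sec:multi} relies on the theory of equitable colorings of forests \citep{ChenLih,Chang}.

\section{Preliminaries}\label{sec:prelim}

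\paragraph{Graphs}
For an undirected graph $G$ on $V$ and $B\subseteq V$, we write $G[B]$ for the induced subgraph, $G-B$ for $G[V\setminus B]$, and $N(B)$ for the set of nodes outside $B$ with a neighbor in $B$. Connected components are identified with their node sets. The empty set counts as a clique. A \emph{vertex cover} is a set of nodes meeting every edge, and $\tau(G)$ is the least size of one. The indicator of a statement is $\ind{\cdot}$.

A graph is \emph{chordal} if it has no induced cycle of length at least four. We use three standard facts about a chordal graph on $n$ nodes \citep{BP}.
\begin{enumerate}
\item Any clique can be extended to an ordering of all the nodes that begins with this clique and in which the earlier neighbors of each node form a clique. (Maximum cardinality search produces such an ordering.)
\item There are at most $n$ maximal cliques.
\item One can find in linear time a \emph{clique tree}: a tree on the maximal cliques in which the cliques containing any given node form a subtree.
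\end{enumerate}

In a directed graph, $\pa(v)$ is the set of parents of $v$. An orientation of $G$ is \emph{moral} if it is acyclic and every parent set is a clique. An edge $u\to v$ is \emph{covered} if $\pa(v)=\pa(u)\cup\{u\}$.

\paragraph{Interventions}
As in the works above, we assume causal sufficiency, faithfulness, ideal interventions and access to the exact distributions. An intervention is a subset of $V$. Observational data are always available and are not counted. A set $\cI$ of interventions \emph{orients the MEC into $D$} if the $\cI$-essential graph $\cE_\cI(D)$ of \citet{HB} equals $D$. We say that $\cI$ \emph{separates} an edge if some $I\in\cI$ contains exactly one of its ends. Only the following two results about these notions will be needed.

\begin{theorem}[\citealp{AMP}]\label{thm:amp}
Let $\cE$ be an essential graph on $V$, and let $G$ be the graph on $V$ formed by its undirected edges. Then $G$ is chordal, and $\cE$ has no partially directed cycle and no induced subgraph $a\to b-c$. The DAGs in the MEC are exactly those obtained from $\cE$ by replacing $G$ with a moral orientation of $G$.
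\end{theorem}

\begin{theorem}[{\citealp[Theorem 9]{CSB}}]\label{thm:csb}
A set of interventions orients the MEC into $D$ if and only if it separates every covered edge of $D$ that is undirected in the essential graph.
\end{theorem}

From now on $\cE$ and $G$ are fixed, $n=|V|\ge1$, and $r$ is the number of maximal cliques of $G$. The components of $G$ are the \emph{chain components}. If $a\to b-c$ occurs in $\cE$, then Theorem~\ref{thm:amp} forces $a\to c$. The two ends of an edge of $G$ thus receive directed edges of $\cE$ from the same nodes, and these edges have no influence on whether it is covered. We may therefore identify the members of the MEC with the moral orientations of $G$.

For such an orientation $D$, let $F(D)$ be the graph on $V$ formed by its covered edges. Two covered edges $u\to v$ and $u'\to v$ with $u\ne u'$ would make each of $u,u'$ a parent of the other. So at most one covered edge enters each node, and since $D$ is acyclic, $F(D)$ is a forest. By Theorem~\ref{thm:csb}, $\nu_k(D)$ is the least number of sets of size at most $k$ that separate all edges of $F(D)$. In particular,
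\begin{equation}\label{eq:nu}
  \nu_1(D)=\tau(F(D)).
\end{equation}

\section{Optimal Universal Lower Bound}\label{sec:main}

We first describe the forests $F(D)$ of all members of the MEC at once (Theorem~\ref{thm:structure}). We then show that a single integer per subproblem suffices to optimize \eqref{eq:nu} over them.

Let $X$ be a clique of $G$. A component $B$ of $G-X$ is a \emph{full component of $X$} if $N(B)=X$. The clique $X$ is a \emph{minimal separator} if it has at least two full components; thus $\emptyset$ is one when $G$ is disconnected. Let $\cS$ be the set of minimal separators. A clique is \emph{critical} if it is a minimal separator or a maximal clique.

A \emph{piece} is a full component of some clique. Every component $B$ of $G-X$ is a piece, since it is a full component of the clique $N(B)\subseteq X$. For a piece $B$, let $\cO(B)$ be the set of acyclic orientations of the edges with at least one end in $B$ such that
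\begin{itemize}
\item all edges between $N(B)$ and $B$ point into $B$, and
\item the parents of each node of $B$ form a clique of $G$.
\end{itemize}
For $O\in\cO(B)$, let $F(O)$ be the graph on $B$ formed by the covered edges of $O$ with both ends in $B$. When $B$ is a chain component, $\cO(B)$ is the set of moral orientations of $G[B]$. The next two standard observations are proved in Appendix~\ref{app:pieces}.

\begin{observation}\label{obs:source}
For every piece $B$, the set $\cO(B)$ is non-empty. In each $O\in\cO(B)$, exactly one node of $B$ has no parent in $B$. This node, the \emph{source} of $O$, has parent set $N(B)$. Moreover, a clique has no full component if and only if it is maximal, so a non-critical clique has exactly one.
\end{observation}

\begin{observation}\label{obs:components}
Let $B$ be a piece, $S=N(B)$, and $X$ a clique with $S\subsetneq X\subseteq S\cup B$. Every component of $G[B\setminus X]$ is a component of $G-X$, and every full component of $X$ is a component of $G[B\setminus X]$. If $X$ is critical, then $N(A)\in\cS$ for every component $A$ of $G[B\setminus X]$.
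\end{observation}

For such $B$ and $X$, write $\cP(B,X)$ for the set of components of $G[B\setminus X]$. It is the disjoint union of the set $\cP^*(X)$ of full components of $X$ and the set $\cP^\circ(B,X)$ of the remaining components.

\begin{definition}[\textbf{Stem}]
Let $B$ be a piece. Given distinct nodes $v_1,\dots,v_\ell$ of $B$ with $\ell\ge1$, put $X_i=N(B)\cup\{v_1,\dots,v_i\}$ for $0\le i\le\ell$. The sequence $(v_1,\dots,v_\ell)$ is a \emph{stem} of $B$ if $X_\ell$ is a critical clique and none of $X_1,\dots,X_{\ell-1}$ is. We call $X_\ell$ the \emph{end} of the stem, and write $\cX(B)$ for the set of ends of stems of $B$.
\end{definition}

A stem with end $X$ and a choice of $O_A\in\cO(A)$ for each $A\in\cP(B,X)$ can be \emph{assembled} into an orientation of the edges meeting $B$. We direct the edges inside $X$ so that $\pa(v_i)=X_{i-1}$, and the edges meeting $A$ as in $O_A$.

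\begin{theorem}\label{thm:structure}
Let $B$ be a piece.
\begin{enumerate}
\item Every assembled orientation lies in $\cO(B)$, and every $O\in\cO(B)$ is assembled in exactly one way.
\item Let $O$ be assembled from a stem $(v_1,\dots,v_\ell)$ with end $X$ and orientations $O_A$. Then the source of $O$ is $v_1$, and $F(O)$ consists of the path $v_1\to\dots\to v_\ell$, the graphs $F(O_A)$ for $A\in\cP(B,X)$, and an edge from $v_\ell$ to the source of $O_A$ for each $A\in\cP^*(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In an assembled orientation no edge leaves a set $A\in\cP(B,X)$, and the edges inside $X$ follow a linear order. So there is no directed cycle. Each parent set is some $X_{i-1}$ or a parent set in some $O_A$, hence a clique, and all edges at $N(B)$ point into $B$. The orientation thus lies in $\cO(B)$, and its source is $v_1$.

Now let $O\in\cO(B)$. Suppose that $i\ge1$ and that $v_1,\dots,v_i\in B$ satisfy $\pa(v_j)=X_{j-1}$ for all $j\le i$. Then $X_i$ is a clique, and no edge points from $B\setminus X_i$ into $X_i$. Hence $O$ restricts to a member of $\cO(A)$ for each $A\in\cP(B,X_i)$. We claim that
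\begin{equation}\label{eq:children}
  \{y\in B:\pa(y)=X_i\}=\{\text{source of the restriction of $O$ to $A$} : A\in\cP^*(X_i)\}.
\end{equation}
These sources have parent set $X_i$ by Observation~\ref{obs:source}. Conversely, a node $y$ with $\pa(y)=X_i$ is adjacent to all of $X_i$. Its component in $G-X_i$ is therefore full, and $y$ has no parent in that component. This proves \eqref{eq:children}.

Start with the source $v_1$ of $O$, the only node of $B$ with parent set $X_0$. As long as $X_i$ is not critical, it has exactly one full component, so by \eqref{eq:children} exactly one node $v_{i+1}$ has parent set $X_i$. The process must stop, and it stops at a critical clique. Then $O$ is assembled from the resulting stem and its own restrictions. Every step was forced, which proves item 1.

For item 2, the covered edges leaving $v_i$ are those that go to nodes with parent set $\pa(v_i)\cup\{v_i\}=X_i$. For $i<\ell$ the only such node is $v_{i+1}$, and for $i=\ell$ these nodes are listed in \eqref{eq:children}. An edge leaving a node of $A\in\cP(B,X)$ stays in $A$, and its ends have the same parents in $O$ as in $O_A$. It is thus covered in $O$ if and only if it is covered in $O_A$.
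\end{proof}

Call a piece \emph{principal} if it is a chain component or a full component of a minimal separator. By Observation~\ref{obs:components}, only principal pieces arise when Theorem~\ref{thm:structure} is applied recursively to the chain components. The following lemma is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
There are at most $r-1$ minimal separators and at most $2r-1$ principal pieces. With $O(n^3)$ arithmetic operations on $O(n\log n)$-bit integers, one can list the principal pieces $B$, the sets $\cX(B)$, and, for each $X\in\cX(B)$, the sets $\cP^*(X)$ and $\cP^\circ(B,X)$ and the number $\kappa(N(B),X)$ of stems of $B$ with end $X$. One such stem can be found in polynomial time.
\end{lemma}

The numbers $\tau(F(O_A))$ do not determine $\tau(F(O))$, because it also matters whether a minimum cover of $F(O_A)$ can contain the source. We record both facts in one integer. The \emph{score} of $O\in\cO(B)$, with source $v$, is
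\[
  s(O)=\tau(F(O))+\tau(F(O)-v).
\]
For $X\in\cX(B)$ and integers $(s_A)_{A\in\cP(B,X)}$, define
\begin{equation}\label{eq:phi}
  \Phi_{B,X}\big((s_A)_A\big)=|X\cap B|-1+2\sum_{A\in\cP(B,X)}\ceil{\frac{s_A}{2}}
  +\ind{s_A\text{ is even for some }A\in\cP^*(X)}.
\end{equation}

\begin{lemma}\label{lem:score}
Let $O$ be assembled from a stem with end $X$ and orientations $O_A$. Then $\tau(F(O))=\ceil{s(O)/2}$ and $s(O)=\Phi_{B,X}((s(O_A))_A)$. The function $\Phi_{B,X}$ is non-decreasing in each argument.
\end{lemma}

\begin{proof}
Define the score of any graph $H$ with a distinguished node $v$ as $s=\tau(H)+\tau(H-v)$. Since $\tau(H)-\tau(H-v)\in\{0,1\}$, we have $\tau(H)=\ceil{s/2}$ and $\tau(H-v)=\floor{s/2}$. A smallest cover containing $v$ has size
\[
  1+\floor{s/2}=\ceil{s/2}+\ind{s\text{ is even}}.
\]

Let $(v_1,\dots,v_\ell)$ be the stem, and let $H_i=F(O)-\{v_1,\dots,v_{i-1}\}$ with $v_i$ distinguished. Put $a=\sum_A\ceil{s(O_A)/2}$, and let $e$ be the number of $A\in\cP^*(X)$ with $s(O_A)$ even. By Theorem~\ref{thm:structure}, $\tau(H_\ell-v_\ell)=a$. A cover of $H_\ell$ contains $v_\ell$ or the sources of all $O_A$ with $A\in\cP^*(X)$, so $\tau(H_\ell)=\min(a+1,a+e)$. Hence $H_\ell$ has score $2a+\ind{e\ge1}$. The same calculation shows that if $H_{i+1}$ has score $s$, then $H_i$ has score $2\ceil{s/2}+\ind{s\text{ is even}}=s+1$. As $\ell=|X\cap B|$, the score of $H_1=F(O)$ is given by \eqref{eq:phi}.

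Finally, increase one argument of $\Phi_{B,X}$ by one. If it was even, the term $2\sum_A\ceil{s_A/2}$ grows by two and the indicator drops by at most one. If it was odd, that term is unchanged and the indicator does not drop.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For an arbitrary MEC, define an integer $f(B)$ for each principal piece $B$, in order of increasing size, by
\begin{equation}\label{eq:f}
  f(B)=\min_{X\in\cX(B)}\Phi_{B,X}\big((f(A))_{A\in\cP(B,X)}\big).
\end{equation}
Then
\begin{equation}\label{eq:L}
  L_1=\sum_{B\text{ a chain component}}\ceil{\frac{f(B)}{2}}.
\end{equation}
That is, for every DAG $D$ in the MEC, every set of atomic interventions that orients the MEC into $D$ has at least this size, and for some $D$ a set of exactly this size suffices. The bound can be computed with $O(n^3)$ arithmetic operations on $O(n\log n)$-bit integers. A DAG and an intervention set attaining it can be found in polynomial time.
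\end{theorem}

\begin{proof}
We show by induction on $|B|$ that $f(B)=\min_{O\in\cO(B)}s(O)$. By Theorem~\ref{thm:structure}, choosing $O$ amounts to choosing $X\in\cX(B)$, a stem with end $X$, and independently an $O_A$ for each $A\in\cP(B,X)$. These $A$, if there are any, are principal pieces smaller than $B$. By Lemma~\ref{lem:score}, the score of $O$ depends on the stem only through $X$, and for fixed $X$ it is least when every $s(O_A)$ takes its least value $f(A)$. This gives \eqref{eq:f}.

The chain components are oriented independently, and $F(D)$ is the disjoint union of their forests. So \eqref{eq:L} follows from \eqref{eq:nu} and the identity $\tau(F(O))=\ceil{s(O)/2}$.

By Lemma~\ref{lem:count} there are $O(n^2)$ pairs $(B,X)$, and each evaluation of $\Phi_{B,X}$ takes $O(n)$ operations. Recording a minimizing $X$ and a stem for each $B$ yields an optimal $D$. A minimum vertex cover of the forest $F(D)$ is the required intervention set.
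\end{proof}

\subsection{Tightness Across the Equivalence Class}\label{sec:tight}

Theorem~\ref{thm:main} is tight for at least one member of each MEC. We can also determine how far the other members lie above it.

\begin{theorem}\label{thm:dist}
Define $f^+$ by \eqref{eq:f} with the minimum replaced by a maximum. Then $\max_D\nu_1(D)$, taken over the MEC, equals $\sum_B\ceil{f^+(B)/2}$, where $B$ ranges over the chain components. Furthermore, for every $t$, the number of DAGs $D$ in the MEC with $\nu_1(D)=t$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Since $\Phi_{B,X}$ is monotone, the proof of Theorem~\ref{thm:main} applies to maxima without change. For the counts, define
\[
  P_B(z)=\sum_{O\in\cO(B)}z^{s(O)},\qquad
  Q_B(z)=\sum_{O\in\cO(B)}z^{2\ceil{s(O)/2}},\qquad
  Q'_B(z)=\sum_{\substack{O\in\cO(B)\\ s(O)\text{ odd}}}z^{s(O)+1}.
\]
Both $Q_B$ and $Q'_B$ can be read off the coefficients of $P_B$. Theorem~\ref{thm:structure} and Lemma~\ref{lem:score} give
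\[
  P_B=\sum_{X\in\cX(B)}\kappa(N(B),X)\,z^{|X\cap B|-1}
  \Big(z\prod_{A\in\cP^*(X)}Q_A+(1-z)\prod_{A\in\cP^*(X)}Q'_A\Big)
  \prod_{A\in\cP^\circ(B,X)}Q_A .
\]
Here the bracket supplies an extra factor $z$ unless all full components have odd scores. The required number is the coefficient of $z^{2t}$ in the product of $Q_B$ over the chain components. All these polynomials have degree $O(n)$ and coefficients of $O(n\log n)$ bits.
\end{proof}

\subsection{Comparison with Known Lower Bounds}\label{sec:compare}

Being optimal, \eqref{eq:L} is never smaller than \eqref{eq:pss} or the bound of \citet{Squires}. It is at most twice \eqref{eq:pss}, since $L_1\le n-r$ \citep{PSS}. The following examples show that this factor is approached by connected graphs and attained by arbitrarily large graphs.

\medskip\noindent\textit{Construction 1.}
Let $G$ consist of $t\ge2$ triangles sharing one node $c$. The critical cliques are $\{c\}$ and the triangles, and each component $A$ of $G-c$ has $f(A)=1$. For $B=V$, the end $\{c\}$ gives the value $2t$ in \eqref{eq:f}, and a triangle gives $2+2(t-1)=2t$. Hence $L_1=t$. The bound \eqref{eq:pss} is $\ceil{(t+1)/2}$, and $\floor{\omega/2}=1$.

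\medskip\noindent\textit{Construction 2.}
Take a triangle $abc$ with pendant edges $aa'$, $bb'$, $cc'$. The minimal separators are $\{a\}$, $\{b\}$, $\{c\}$. Each pendant node is a piece with $f=0$, and $f(\{b,c,b',c'\})=1$. Up to symmetry, the stems of the whole graph are $(a)$ and $(a',a)$, and both give the value $3$. Thus $L_1=2$, while $n-r=2$. For $t$ disjoint copies, $L_1=2t$ and both earlier bounds equal $t$.

\section{Interventions with Costs}\label{sec:costs}

Suppose that an atomic intervention on $v$ has a rational cost $w(v)\ge0$, written in binary. By Theorem~\ref{thm:csb}, the least total cost $\bar\nu_w(D)$ of orienting the MEC into $D$ is the least cost of a vertex cover of $F(D)$. The optimal universal lower bound is now $\bar L_w=\min_D\bar\nu_w(D)$.

\begin{theorem}\label{thm:costs}
Given an essential graph and costs $w$, one can compute $\bar L_w$, together with a DAG and an intervention set attaining it, in polynomial time.
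\end{theorem}

The new difficulty is that stems with the same end are no longer interchangeable. There can be exponentially many of them, and the minimal separators may rule out the cheap orderings. We isolate this problem as follows.

\begin{definition}[\textbf{Marked ordering}]
A \emph{marked ordering} of a non-empty set $W$ is an ordering $v_1,\dots,v_\ell$ of $W$ together with bits $b_1,\dots,b_\ell$, no two consecutive ones of which are both $0$. Its \emph{cost} is $\sum_ib_iw(v_i)$, and its \emph{prefixes} are the sets $\{v_1,\dots,v_i\}$ for $0\le i\le \ell$. For $\alpha,\beta\in\{0,1\}$, it \emph{has type $(\alpha,\beta)$} if $b_1\ge\alpha$ and $b_\ell\ge\beta$.
\end{definition}

The bits describe a vertex cover of the path $v_1,\dots,v_\ell$, and the type specifies the ends that the cover is required to contain.

\begin{lemma}\label{lem:path}
Let $\cR$ be a family of $m$ non-empty proper subsets of a set $W$ of size $\ell\ge1$. In polynomial time one can find a cheapest marked ordering of $W$ of a given type that has no prefix in $\cR$, or decide that none exists.
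\end{lemma}

\begin{proof}
We construct a family $\cK$ of polynomially many subsets of $W$ that contains all prefixes of some optimal solution.

\emph{Two optimal orderings when nothing is forbidden.} Consider a set of $d\ge1$ nodes and a type $(\alpha,\beta)$. Any admissible bit string has at least $\floor{d/2}$ ones. It has at least $(d+1)/2$ ones if $d$ is odd and an end bit is $1$, and at least $d/2+1$ ones if $d$ is even and both end bits are $1$. The following strings therefore have the fewest ones among strings of type $(\alpha,\beta)$:
\[
\begin{array}{ll@{\qquad\quad}ll}
  0(10)^{(d-1)/2} & \text{if $d$ is odd, $\alpha+\beta=0$;} & 1\;0(10)^{(d-2)/2} & \text{if $d$ is even, $\beta=0$;}\\[2pt]
  1(01)^{(d-1)/2} & \text{if $d$ is odd, $\alpha+\beta\ge1$;} & \alpha\;1(01)^{(d-2)/2} & \text{if $d$ is even, $\beta=1$.}
\end{array}
\]
Fix an ordering $u_1,\dots,u_d$ that places the cheapest nodes at the positions of the ones. Since costs are non-negative, this is a cheapest marked ordering of its type. Put $e=0$ if $d$ is odd and $e=1$ if $d$ is even. Each of the four strings is a palindrome once its first $e$ bits are removed. So the ordering
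\[
  u_1,\dots,u_e,\;u_d,u_{d-1},\dots,u_{e+1},
\]
with the same bit string, has the same type and cost. We call these two marked orderings the \emph{candidates} for the set and the type.

\emph{When both candidates are forbidden.} Call $Y\subseteq W$ \emph{low} if it is obtained from $R\cap R'$, for some $R,R'\in\cR$, by deleting at most one element. Call $Z\subseteq W$ \emph{high} if $Z=R\cup R'$ for some $R,R'\in\cR$. In both definitions $R=R'$ is allowed. We claim:
\begin{quote}
$(*)$ Let $Y\subsetneq Z$, where $Y$ is not low and $Z$ is not high. For each type, one of the two candidates for $Z\setminus Y$ has no prefix $P$ with $Y\cup P\in\cR$.
\end{quote}
Suppose that both candidates have such a prefix. These prefixes are non-empty, because members of $\cR$ are low and so $Y\notin\cR$. With $Y'=Y\cup\{u_1,\dots,u_e\}$, we obtain members $R=Y'\cup P_1$ and $R'=Y'\cup P_2$ of $\cR$, where $P_1$ is an initial segment and $P_2$ a final segment of $u_{e+1},\dots,u_d$, either of which may be empty. If $P_1\cap P_2=\emptyset$, then $R\cap R'=Y'$ and $Y$ is low. Otherwise the two segments cover the whole sequence, so $R\cup R'=Z$ and $Z$ is high. This proves $(*)$.

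\emph{The family $\cK$.} Let $\cK^-$ consist of $\emptyset$ and all sets obtained by adding one element to a low set. Let $\cK^+$ consist of $W$ and all sets obtained by deleting one element from a high set. Let $\cK$ consist of $\cK^-\cup\cK^+$ and all sets $Y\cup P$, where $Y\in\cK^-$, $Z\in\cK^+$, $Y\subsetneq Z$, and $P$ is a prefix of a candidate of any type for $Z\setminus Y$. We have $|\cK^-|\le1+m^2\ell(\ell+1)$ and $|\cK^+|\le1+m^2\ell$. Hence $|\cK|=O((m+1)^4\ell^4)$, and $\cK$ can be listed in polynomial time.

Take an optimal solution, with bits $b_1,\dots,b_\ell$ and prefixes $Y_0,\dots,Y_\ell$. As $W$ is not low and $\emptyset$ is not high, there is a least $i$ such that $Y_i$ is not low and a greatest $j$ such that $Y_j$ is not high. Then $Y_0,\dots,Y_i\in\cK^-$ and $Y_j,\dots,Y_\ell\in\cK^+$. If $i\ge j$, all prefixes already lie in $\cK$.

If $i<j$, replace positions $i+1,\dots,j$ by the candidate of type $(b_{i+1},b_j)$ that $(*)$ provides for $Y_i\subsetneq Y_j$. The bits at positions $i+1$ and $j$ do not decrease, so the result is a marked ordering of the required type. The replaced segment also had type $(b_{i+1},b_j)$, so the cost does not increase. All prefixes of the new ordering lie in $\cK\setminus\cR$.

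\emph{The algorithm.} Form an acyclic digraph on the pairs $(Y,b)$ with $Y\in\cK\setminus\cR$ and $b\in\{0,1\}$. For $v\notin Y$ and $b+b'\ge1$, include an arc of length $b'w(v)$ from $(Y,b)$ to $(Y\cup\{v\},b')$ if both pairs are present. The paths from $(\emptyset,1-\alpha)$ to a pair $(W,b)$ with $b\ge\beta$ are exactly the marked orderings of type $(\alpha,\beta)$ with all prefixes in $\cK\setminus\cR$. A shortest such path is therefore an optimal solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:costs}]
For a principal piece $B$, let $g_0(B)$ be the least cost of a vertex cover of $F(O)$ over all $O\in\cO(B)$. Let $g_1(B)$ be the same minimum over covers that contain the source of $O$. For $X\in\cX(B)$, let $p_{\alpha\beta}(B,X)$ be the least cost of a marked ordering of type $(\alpha,\beta)$ whose ordering is a stem of $B$ with end $X$. With $S=N(B)$, this number is computed by Lemma~\ref{lem:path} applied to
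\[
  W=X\setminus S,\qquad \cR=\{Y\setminus S: Y\in\cS,\ S\subsetneq Y\subsetneq X\}.
\]
By Theorem~\ref{thm:structure}, a set covers $F(O)$ if and only if it covers the stem path and every $F(O_A)$, and it contains the last node of the stem or the sources of all $O_A$ with $A\in\cP^*(X)$. Once $X$ and one of these two alternatives are fixed, the stem and the $O_A$ can be optimized independently. Hence
\[
  g_\alpha(B)=\min_{X\in\cX(B)}\ \min_{\beta\in\{0,1\}}
  \Big(p_{\alpha\beta}(B,X)+\sum_{A\in\cP^*(X)}g_{1-\beta}(A)+\sum_{A\in\cP^\circ(B,X)}g_0(A)\Big),
\]
and $\bar L_w$ is the sum of $g_0(B)$ over the chain components. By Lemma~\ref{lem:count}, this requires $O(n^2)$ calls to Lemma~\ref{lem:path}, each with $m,\ell\le n$. Recording the minimizers gives the DAG and the intervention set.
\end{proof}

With unit costs, the minimum and the maximum over the MEC obey the same recurrence. With general costs the two problems differ in complexity, unless $\mathrm{P}=\mathrm{NP}$. The maximum is the benchmark of \citet{CS}, and Appendix~\ref{app:hard} proves the following.

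\begin{proposition}\label{prop:hard}
For costs written in binary, computing $\max_D\bar\nu_w(D)$ over an MEC is NP-hard. This holds even if the essential graph consists of cliques of size four sharing one node.
\end{proposition}

\section{Multi Node Interventions}\label{sec:multi}

We return to counting interventions, and allow each to contain up to $k$ nodes. \citet{PSS} proved that $L_k\ge\ceil{\ceil{(n-r)/2}/k}$, and \citet{CSB} proved that $\nu_k(D)-\ceil{\nu_1(D)/k}\in\{0,1\}$. The latter result and Theorem~\ref{thm:main} leave two possible values for $L_k$. We now decide between them.

\begin{theorem}\label{thm:multi}
Given an essential graph and an integer $1\le k\le n$, one can compute $L_k$ in time polynomial in $n$, with an exponent independent of $k$. The same holds for $\nu_k(D)$, given $D$. If $L_1>2k$ and $k\nmid L_1$, then $L_k=\ceil{L_1/k}$.
\end{theorem}

A direct dynamic program would track the sizes of all the interventions and take exponential time. We show that three counters suffice. An \emph{equitable $q$-coloring} of a graph is a partition of its nodes into $q$ independent sets whose sizes differ by at most one.

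\begin{theorem}[{\citealp{Chang}; see \citealp{ChenLih} for trees}]\label{thm:chang}
Let $q\ge3$. A forest on $h$ nodes has an equitable $q$-coloring if and only if each of its nodes lies in an independent set of size at least $\floor{h/q}$.
\end{theorem}

We need two consequences, which are derived in Appendix~\ref{app:forest}.

\begin{lemma}\label{lem:forest}
Let $q\ge3$ and $k\ge2$, and let $H$ be a forest on $h$ nodes.
\begin{enumerate}
\item If $h<qk$, there are $q$ sets of size at most $k$ whose union is the node set of $H$ and which separate all edges of $H$.
\item If $h=qk$, then $H$ has an equitable $q$-coloring if and only if it has a proper $3$-coloring in which each color is used at least $k$ times.
\end{enumerate}
\end{lemma}

A \emph{profile} of a forest is a triple $(n_1,n_2,n_3)$ such that some proper coloring with colors $0,1,2,3$ uses color $i$ exactly $n_i$ times for $i=1,2,3$.

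\begin{proposition}\label{prop:multi}
Let $\cF$ be a non-empty finite family of forests and let $k\ge2$. Put $t=\min_{F\in\cF}\tau(F)$ and $q=\ceil{t/k}$. Let $\lambda$ be the least number of sets of size at most $k$ that separate all edges of some $F\in\cF$. Then $\lambda=q$ if one of the following holds, and $\lambda=q+1$ otherwise:
\begin{enumerate}
\item $q=0$;
\item $q=1$, and some $F\in\cF$ has a profile with $n_1\le k$ and $n_2=n_3=0$;
\item $q=2$, and some $F\in\cF$ has a profile with $n_1+n_3\le k$ and $n_2+n_3\le k$;
\item $q\ge3$ and $t<qk$;
\item $q\ge3$, $t=qk$, and some $F\in\cF$ has a profile with $n_1,n_2,n_3\ge k$ and $n_1+n_2+n_3=t$.
\end{enumerate}
\end{proposition}

\begin{proof}
The union of a separating family is a vertex cover, so $\lambda\ge q$. Conversely, a family of sets separates all edges of $F$ if its union is a vertex cover $I$ and it separates the edges of $F[I]$. Choose $F\in\cF$ with a cover $I$ of size $t$. Following \citet{CSB}, split $I$ into two independent sets, of sizes $a$ and $t-a$, and cut each into groups of at most $k$ nodes. This gives $\lambda\le\ceil{a/k}+\ceil{(t-a)/k}\le q+1$. It remains to decide when $q$ sets suffice, which they do if $q=0$.

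Two sets $I_1,I_2$ separate all edges of a forest exactly when the coloring $v\mapsto\ind{v\in I_1}+2\cdot\ind{v\in I_2}$ is proper. Their sizes are $n_1+n_3$ and $n_2+n_3$. This settles $q=2$, and taking $I_2=\emptyset$ settles $q=1$.

Let $q\ge3$. If $t<qk$, apply Lemma~\ref{lem:forest}(1) to $F[I]$. Now let $t=qk$, and suppose that $q$ sets of size at most $k$ separate all edges of some $F\in\cF$. Their union has at least $qk$ nodes, so they are disjoint and have size exactly $k$. Two nodes in the same set are then separated by no set, so each set is independent. Thus $q$ sets suffice if and only if some $F\in\cF$ has a vertex cover $I$ of size $t$ such that $F[I]$ has an equitable $q$-coloring. By Lemma~\ref{lem:forest}(2) this is condition 5, with color $0$ given to the independent set of nodes outside $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The case $k=1$ is covered by Theorem~\ref{thm:main} and \eqref{eq:nu}. For $k\ge2$, apply Proposition~\ref{prop:multi} to the family of all forests $F(D)$ of the MEC. Then $t=L_1$ and $\lambda=L_k$, and condition 4 gives the last assertion of the theorem. To test the other conditions we list all profiles of these forests.

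For a principal piece $B$ and a color $a$, let $\Gamma_a(B)$ be the set of profiles of proper colorings of $F(O)$ that give the source color $a$, taken over all $O\in\cO(B)$. Let $\Pi_{ab}(\ell)$ be the set of profiles of proper colorings of a path on $\ell$ nodes with first color $a$ and last color $b$. The sets $\Pi_{ab}(\ell)$ are computed by appending one node at a time. Theorem~\ref{thm:structure} gives
\[
  \Gamma_a(B)=\bigcup_{X\in\cX(B)}\ \bigcup_{b}\Big(\Pi_{ab}(|X\cap B|)
  +\sum_{A\in\cP^*(X)}\ \bigcup_{c\ne b}\Gamma_c(A)
  +\sum_{A\in\cP^\circ(B,X)}\ \bigcup_{c}\Gamma_c(A)\Big),
\]
where $b,c$ range over colors, and the sum of two sets of triples is the set of all pairwise sums. The profiles of the forests $F(D)$ form the sum of the sets $\bigcup_a\Gamma_a(B)$ over the chain components. By Lemma~\ref{lem:count} we perform $O(n^3)$ unions and sums, all on subsets of $\{0,\dots,n\}^3$. This takes polynomial time.

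For a given $D$, take $\cF=\{F(D)\}$. Its profiles are computed in the same way, from the leaves upward, by recording for each node and each color of that node the profiles of its subtree.
\end{proof}

\section{Conclusion}

The best universal lower bound on the number of atomic interventions is given by a recurrence over the minimal separators and maximal cliques of the chain components. This closes the factor-two gap left by \citet{PSS}. The optimal bound is also computable in polynomial time when nodes have costs, and when interventions have bounded size.

These bounds concern the cheapest intervention set for the true DAG. A learner who does not know that DAG may need more, and we have not addressed that gap. We also leave open whether $L_1$ can be computed in near-linear time, and whether the optimal bound remains tractable when node costs, a fixed charge per experiment and a size limit are all imposed together.

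\appendix

\section{Properties of Pieces: Omitted Proofs}

\subsection{Proofs of Observations~\ref{obs:source} and~\ref{obs:components}}\label{app:pieces}

\begin{proof}[Proof of Observation~\ref{obs:source}]
Take an ordering of $V$ that begins with the clique $N(B)$ and in which the earlier neighbors of every node form a clique. Directing the edges that meet $B$ along this ordering gives a member of $\cO(B)$.

Let $O\in\cO(B)$. By acyclicity, some $v\in B$ has no parent in $B$. Consider an induced path $v=u_0,u_1,\dots,u_t$ of $G$ with $u_1\in B$ and with all nodes other than possibly $u_t$ in $B$. Its first edge is directed $u_0\to u_1$. If $u_{i-1}\to u_i$ and $i<t$, then $u_i\to u_{i+1}$, as otherwise $u_i$ would have two non-adjacent parents. So the whole path is directed away from $v$.

Applying this to shortest paths in $G[B]$ shows that every other node of $B$ has a parent in $B$. If some $x\in N(B)$ were not adjacent to $v$, a shortest path from $v$ to $x$ in $G[B\cup\{x\}]$ would end with an edge pointing out of $B$, which is impossible. Hence $\pa(v)=N(B)$.

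If a clique $X$ has a full component, the source of any orientation of that component is adjacent to all of $X$, so $X$ is not maximal. If $X$ is not maximal, some node outside $X$ is adjacent to all of $X$, and its component in $G-X$ is full.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:components}]
Every neighbor of a node of $B$ lies in $B\cup S\subseteq B\cup X$. The components of $G[B\setminus X]$ are therefore components of $G-X$. Fix $v\in X\cap B$. A full component of $X$ contains a neighbor of $v$, and this neighbor lies in $B\setminus X$. So every full component of $X$ is a component of $G[B\setminus X]$.

Let $X$ be critical and let $A$ be a component of $G[B\setminus X]$. If $N(A)=X$, then $X$ is not maximal by Observation~\ref{obs:source}, so $X\in\cS$. If $Y=N(A)\subsetneq X$, then the component of $G-Y$ containing the clique $X\setminus Y$ is full and differs from $A$. Hence $Y\in\cS$.
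\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
Fix a clique tree. Let $S\in\cS$ have $c(S)\ge2$ full components. The maximal cliques containing $S$ form a subtree. Label each such clique $C$ by the component of $G-S$ containing the non-empty clique $C\setminus S$; this component is full. Every full component occurs as a label, since by Observation~\ref{obs:source} it contains a node adjacent to all of $S$. So at least $c(S)-1$ edges $CC'$ of the subtree join different labels, and each of them satisfies $C\cap C'=S$. It follows that
\[
  \sum_{S\in\cS}(c(S)-1)\le r-1.
\]
Therefore $|\cS|\le r-1$ and $\sum_Sc(S)\le2r-2$. If $G$ is disconnected, the last sum includes the chain components, as full components of $\emptyset$. Otherwise there is one more principal piece, namely $V$.

The argument also shows that every critical clique is a node of the clique tree or the intersection of two adjacent nodes. For $\emptyset$ and for each of these $O(n)$ cliques $X$, compute the components of $G-X$ and their neighborhoods in $O(n^2)$ time. This identifies the critical cliques and the principal pieces. Each of the $O(n^2)$ components found can be located in the list of principal pieces in $O(n)$ time, using a trie of characteristic vectors. All inclusions between critical cliques, all tests $N(B)\subsetneq X\subseteq N(B)\cup B$, and all sets $\cP^*(X)$ and $\cP^\circ(B,X)$ then take $O(n^3)$ time.

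For a clique $S$ and a critical clique $X\supsetneq S$, let $\kappa(S,X)$ be the number of orderings of $X\setminus S$ having no non-empty proper prefix $P$ with $S\cup P\in\cS$. Classifying the other orderings by their shortest such prefix gives
\begin{equation}\label{eq:kappa}
  \kappa(S,X)=|X\setminus S|!-\sum_{Y\in\cS:\ S\subsetneq Y\subsetneq X}\kappa(S,Y)\,|X\setminus Y|!\,.
\end{equation}
All values with $S\in\cS\cup\{\emptyset\}$ are obtained with $O(n^3)$ operations on integers at most $n!$. A proper subset of a clique is not a maximal clique. So if $S=N(B)$ and $X\subseteq S\cup B$, then $\kappa(S,X)$ is the number of stems of $B$ with end $X$, and $X\in\cX(B)$ exactly when this number is positive.

To find a stem when $\kappa(S,X)>0$ and $|X\setminus S|\ge2$, use \eqref{eq:kappa} to find $v\in X\setminus S$ with $S\cup\{v\}\notin\cS$ and $\kappa(S\cup\{v\},X)>0$. Output $v$ and continue from $S\cup\{v\}$, appending the last node at the end.
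\end{proof}

\section{Other Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

\begin{proof}
We reduce from \textsc{Partition} \citep{Karp}: given positive integers $a_1,\dots,a_t$ with sum $T$, decide whether some of them sum to $T/2$. We may assume that every $a_i<T/2$, since otherwise the answer is immediate. Let $G$ consist of disjoint triangles $A_1,\dots,A_t$ and a node $c$ adjacent to all other nodes. Give $c$ cost $T$, and give the nodes of $A_i$ costs $a_i,a_i,2a_i$. The only minimal separator is $\{c\}$. We show that $\max_D\bar\nu_w(D)\ge5T/2$ if and only if the answer is yes, using Theorem~\ref{thm:structure} to describe $F(D)$.

Suppose that the source of $D$ lies in $A_j$. Then $F(D)$ is the disjoint union of a path on $A_j\cup\{c\}$ and a path on each other $A_i$. Cover the first path by the side of its bipartition that avoids $c$, and the others by their middle nodes. This costs at most $3a_j+2(T-a_j)<5T/2$.

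Suppose that the source is $c$. Then $F(D)$ consists of a path on each $A_i$, in an arbitrary order, with its first node joined to $c$. Consider the least cost of covering such a path, and the least cost of a cover containing its first node. For the cost sequences $(a_i,2a_i,a_i)$, $(2a_i,a_i,a_i)$ and $(a_i,a_i,2a_i)$, these pairs of numbers are $(2a_i,2a_i)$, $(a_i,3a_i)$ and $(a_i,2a_i)$, respectively. The third pair is dominated by the first and can be ignored when maximizing. Let $x$ be the sum of the $a_i$ for which the second sequence is used. A cover contains $c$ or all the first nodes, so
\[
  \bar\nu_w(D)=\min(3T-x,\ 2T+x).
\]
This is at least $5T/2$ exactly when $x=T/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forest}}\label{app:forest}

\begin{proof}
It is known from the work on equitable colorings cited above that only a node of maximum degree can violate the condition of Theorem~\ref{thm:chang}. We use this in the following form.
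\begin{quote}
$(\dagger)$ Let $v$ be a node of maximum degree in a forest $H$ on $h$ nodes. Every node $u\ne v$ lies in an independent set of $H-v$ of size at least $h/3$.
\end{quote}
To prove it, let $\Delta$ be the degree of $v$. Let $J_1$ consist of $u$ and the neighbors of $v$ that are not adjacent to $u$. A forest has no cycles of length three or four, so $J_1$ is independent and $|J_1|\ge\Delta$. Deleting $u$, $v$ and the neighbors of $u$ leaves a forest on at least $h-2-\Delta$ nodes. Let $J_2$ consist of $u$ and the larger side of a bipartition of that forest, so that $J_2$ is independent and $|J_2|\ge(h-\Delta)/2$. Then $|J_1|+2|J_2|\ge h$, which gives $(\dagger)$.

\emph{Item 1.} By adding isolated nodes, to be discarded afterwards, we may assume $h=qk-1$. Let $v$ have maximum degree. Since $h/3>k-1=\floor{(qk-2)/q}$, statement $(\dagger)$ and Theorem~\ref{thm:chang} give an equitable $q$-coloring of $H-v$. It has $q-2$ classes of size $k$ and two classes of size $k-1$. Add $v$ to both small classes. The edges of $H-v$ are separated because the coloring is proper. An edge $uv$ is separated because $v$ lies in two of the sets and $u$ in only one.

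\emph{Item 2.} If $H$ has a proper $3$-coloring with all classes of size at least $k$, then every node lies in an independent set of size $k$, and Theorem~\ref{thm:chang} gives an equitable $q$-coloring.

Conversely, an equitable $q$-coloring puts every node in an independent set of size $k$. We show by induction on $h\ge3k$ that any forest on $h$ nodes with this last property has a proper $3$-coloring with all classes of size at least $k$. For $h=3k$ this is Theorem~\ref{thm:chang}. Let $h>3k$, let $v$ have maximum degree, and let $J$ be an independent set of size $k$ containing $v$. The degrees sum to less than $2h$, so more than $h/3>k$ nodes have degree at most two. Choose such a node $x\notin J$. By $(\dagger)$, every $u\ne v$ lies in an independent set of size at least $k+1$, and $J$ avoids $x$. Hence every node of $H-x$ lies in an independent set of $H-x$ of size $k$. Color $H-x$ by induction, and give $x$ a color not used on its neighbors.
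\end{proof}

\end{document}
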